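\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ab}{\bar{\alpha}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Reinforcement Learning with Unbiased Policy Evaluation: Exact Error Bounds and the Lookahead Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case asymptotic error of simulation-based policy iteration with $H$-step lookahead, linear function approximation, and stochastic approximation. Let $\alpha$ be the discount factor and $\delta$ the function approximation error. The policies are asymptotically within $2\alpha\delta/(1-\alpha)^2$ of optimal when $H=1$, and within $2\alpha^H\delta/(1-\alpha-\alpha^H)$ when $H\ge2$ and $\alpha+\alpha^H<1$. Both constants are best possible. When $H\ge2$ and $\alpha+\alpha^H>1$, the algorithm can remain far from optimal forever, even if every state is evaluated exactly at every iteration. In the tabular case, it converges to the optimal value function on all Markov decision processes if and only if $H=1$ or $\alpha+\alpha^H\le1$. The results cover both the least squares and the gradient descent forms of the algorithm.
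\end{abstract}

\section{Introduction}

We consider the control of a discounted Markov decision process (MDP) by policy iteration with simulated trajectories. At each iteration, the algorithm computes an $H$-step lookahead policy from its current value estimate and simulates that policy from a few states. It extends the observed returns to all states using feature vectors, and moves the estimate a small step towards the result.

Tsitsiklis \cite{tsitsiklis} proved that this method finds the optimal value function $J^*$ when $H=1$ and no function approximation is used. Winnicki and Srikant \cite{ws22} added lookahead and feature vectors. Their main theorem bounds the asymptotic error of the iterates by
\begin{equation}\label{eq:old}
\frac{\delta}{1-\alpha^{H-1}}+\frac{\alpha^{H-1}(1+\alpha)\big(\delta+\frac1{1-\alpha}\big)}{(1-\alpha)(1-\alpha^{H-1})},
\end{equation}
where $\alpha$ is the discount factor and $\delta$ is the function approximation error. This bound is infinite for $H=1$ and does not vanish with $\delta$. Their later work \cite{ws23} gives a bound proportional to $\delta$, provided that
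\begin{equation}\label{eq:oldcond}
\alpha^{H-1}+\frac{2\alpha^{H-1}}{1-\alpha}<1.
\end{equation}
The tabular algorithm therefore converges for $H=1$ and for large $H$, and one might expect it to converge for every $H$. We show that it does not, and we find the exact dependence of the error on $\alpha$, $H$, and $\delta$.

The paper makes the following contributions.
\begin{itemize}
\item We bound the asymptotic errors of the iterates and of the policies (Theorem~\ref{thm:upper}). The bound on the iterates is strictly smaller than \eqref{eq:old} for all parameters. It also improves on \cite{ws23}, as applied to this algorithm, in both its value and its range of validity.

\item We prove matching lower bounds for every $\alpha$ and $H$ (Theorem~\ref{thm:lower}). They agree with the upper bounds until the policy error reaches $\alpha/(1-\alpha)$, which is within one unit of the largest error that any policy can have. The lookahead policy is unique at every iteration of our examples, so no tie-breaking rule avoids them.

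\item We obtain a necessary and sufficient condition for convergence in the tabular case: $H=1$ or $\alpha+\alpha^H\le1$ (Corollary~\ref{cor:threshold}). For $\alpha=0.9$, convergence is guaranteed for $H=1$ and $H\ge22$, and can fail for each $H$ from $2$ to $21$. Condition \eqref{eq:oldcond} requires $H\ge30$.

\item We show that the failure disappears, for all $\alpha$ and $H$, if the simulation repeats the whole $H$-step plan instead of its first step (Corollary~\ref{cor:periodic}).
\end{itemize}

We next compare these results with other related work. With unit stepsizes and exact evaluation, policy iteration with lookahead converges for every $H$; see \cite{ndp,efroni19}. Error bounds for unit stepsizes are given in \cite{efroni19,wlls}. They treat simulation noise as a worst-case error, so the noise remains in the bound. Averaging removes the noise, but our examples show that it introduces a separate difficulty.

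Efroni, Dalal, Scherrer, and Mannor found two related effects of lookahead. Mixing a policy with its lookahead policy need not improve it \cite{efroni18}. Also, one update with a bootstrapped $m$-step return can multiply the error by $\alpha^m+\alpha^H$ \cite{efroni19}. Our threshold involves their factor for $m=1$, although our rollouts are complete and do not bootstrap. Both of their examples concern a single step of a different algorithm, whereas an asymptotic lower bound must sustain the error forever in a fixed finite MDP.

For one-step greedy policies, Chen \cite{chen} showed that Monte Carlo policy iteration can cycle if states are updated at unequal frequencies. Oliviers and Vinnicombe \cite{ov} gave counterexamples for Monte Carlo exploring starts, and Delattre and Fournier \cite{df} proved convergence of the first-visit algorithm for $\alpha<1/2$. In our tabular examples, all states are updated at every iteration with a common stepsize. This is the setting of the convergence theorem in \cite{tsitsiklis}, so the failure is caused by the lookahead.

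\section{Preliminaries}

The MDP has a finite state space $\cS$, a finite set of actions at each state, and discount factor $\alpha\in(0,1)$.

\begin{assumption}\label{as:cost}
All one-step costs lie in $[0,1]$. \hfill$\diamond$
\end{assumption}

A policy $\mu$ selects one action at each state. Let $g_\mu$ be its vector of expected costs and $P_\mu$ its transition matrix. The Bellman operators are
\[
T_\mu J=g_\mu+\alpha P_\mu J,\qquad TJ=\min_\mu T_\mu J,
\]
and their fixed points are $J^\mu$ and $J^*$. With $e$ the vector of ones, $0\le J^*\le J^\mu\le e/(1-\alpha)$. We call $\norm{J^\mu-J^*}_\infty$ the \emph{loss} of $\mu$. A policy $\mu$ is an \emph{$H$-step lookahead policy} for $V$ if
\[
T_\mu T^{H-1}V=T^HV.
\]

We write $\max J$ and $\min J$ for the extreme entries of $J$, and $\one_i$ for the $i$th unit vector. Both operators are monotone, and adding $ce$ to the argument adds $\alpha ce$ to the result. Hence, for $h\ge0$,
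\begin{equation}\label{eq:sandwich}
\alpha^h\min(V-J^*)\,e\le T^hV-J^*\le\alpha^h\max(V-J^*)\,e.
\end{equation}
We also use the identity
\begin{equation}\label{eq:resolvent}
J^\mu-J=\sum_{t\ge0}\alpha^tP_\mu^t\,(T_\mu J-J),
\end{equation}
which holds for all $\mu$ and $J$. Finally, we set
\[
\rho:=\frac{\alpha^H}{1-\alpha},
\]
so that $\rho<1$ exactly when $\alpha+\alpha^H<1$.

\section{Least Squares Algorithm}\label{sec:ls}

Algorithm~\ref{alg:ls} is the least squares algorithm of \cite{ws22}. The rows of $\Phi$ are feature vectors $\phi(i)\in\mathbb{R}^d$. Trajectories start from the states of a set $\cD\subseteq\cS$, and a subscript $\cD$ denotes restriction to the rows in $\cD$.

\begin{algorithm}
\caption{Least Squares Algorithm with Lookahead}\label{alg:ls}
\textbf{Input}: $V_0$, $H$, $\Phi$, $\cD$, stepsizes $\gamma_k$.
\begin{algorithmic}[1]
\FOR{$k=0,1,\ldots$}
\STATE Take an $H$-step lookahead policy $\mu_{k+1}$ for $V_k$.
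\STATE Observe $\hat J_k(i)=J^{\mu_{k+1}}(i)+w_k(i)$ for $i\in\cD$.
\STATE\label{step:fit} Let $\theta_{k+1}$ minimize
$c_k(\theta):=\frac12\sum_{i\in\cD}\big(\phi(i)^\top\theta-\hat J_k(i)\big)^2$.
\STATE Set $V_{k+1}=(1-\gamma_k)V_k+\gamma_k\Phi\theta_{k+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Put $w_k(i)=0$ for $i\notin\cD$. Let $\cF_k$ be the history up to and including the choice of $\mu_{k+1}$.

\begin{assumption}\label{as:noise}
$E[w_k|\cF_k]=0$ and $E[\norm{w_k}_\infty^2|\cF_k]\le\sigma^2$ for a constant $\sigma$. \hfill$\diamond$
\end{assumption}

Rollout returns, which are the estimates used in \cite{ws22}, satisfy this with $\sigma=1/(1-\alpha)$.

\begin{assumption}\label{as:rank}
$\Phi_\cD$ has rank $d$. \hfill$\diamond$
\end{assumption}

\begin{assumption}\label{as:step}
The stepsizes $\gamma_k\in(0,1]$ are deterministic, with $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$. \hfill$\diamond$
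\end{assumption}

We have $\Phi\theta_{k+1}=\cM(J^{\mu_{k+1}}+w_k)$, where
\[
\cM J:=\Phi(\Phi_\cD^\top\Phi_\cD)^{-1}\Phi_\cD^\top J_\cD .
\]
The \emph{approximation error}, called $\delta_2$ in \cite{ws22}, is
\[
\delta:=\max_\mu\norm{\cM J^\mu-J^\mu}_\infty .
\]
In the \emph{tabular case}, $\Phi=I$ and $\cD=\cS$, so $\delta=0$.

Three lemmas precede the main result of this section. The first is a standard fact about averaging; see \cite[Ch.~4]{ndp}.

\begin{lemma}\label{lem:avg}
Let $\xi_k$ be real and $\cF_{k+1}$-measurable, with $E[\xi_k|\cF_k]=0$ and $E[\xi_k^2|\cF_k]\le s^2$. Define
\begin{equation}\label{eq:N}
N_0=0,\qquad N_{k+1}=(1-\gamma_k)N_k+\gamma_k\xi_k .
\end{equation}
Under Assumption~\ref{as:step}, the following hold.
\begin{enumerate}
\item[(a)] $N_k\to0$ almost surely, and for every $\eta>0$,
\[
P\big(\sup\nolimits_k|N_k|>\eta\big)\le s^2\eta^{-2}\textstyle\sum_k\gamma_k^2 .
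\]
\item[(b)] If $x_{k+1}\le(1-\gamma_k)x_k+\gamma_k(y_k+\xi_k)$ for all large $k$, then $\limsup x_k\le\limsup y_k$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
The process $Z_k=N_k^2+s^2\sum_{t\ge k}\gamma_t^2$ is nonnegative and satisfies $E[Z_{k+1}|\cF_k]\le Z_k-\gamma_kN_k^2$. Thus, almost surely, $N_k^2$ converges and $\sum_k\gamma_kN_k^2<\infty$, so the limit is zero. The probability bound is the maximal inequality for nonnegative supermartingales.

For (b), take any $y>\limsup y_k$. For all large $k$,
\[
x_{k+1}-N_{k+1}-y\le(1-\gamma_k)(x_k-N_k-y).
\]
Since $\sum_k\gamma_k=\infty$ and $N_k\to0$, we get $\limsup x_k\le y$.
\end{proof}

The second lemma is the usual performance estimate for lookahead policies (see \cite{bertsekas19}), with the errors of the two signs kept apart. Write $A_\mu:=T_\mu J^*-J^*\ge0$.

\begin{lemma}\label{lem:look}
If $\mu$ is an $H$-step lookahead policy for $V$, then
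\begin{gather}
A_\mu=(T^HV-J^*)-\alpha P_\mu(T^{H-1}V-J^*),\label{eq:adv}\\
\norm{J^\mu-J^*}_\infty\le\rho\big(\max(V-J^*)-\min(V-J^*)\big).\nonumber
\end{gather}
\end{lemma}

\begin{proof}
Equation \eqref{eq:adv} is a rearrangement of $T^HV=T_\mu T^{H-1}V$. Bound its two terms by \eqref{eq:sandwich}, and apply \eqref{eq:resolvent} with $J=J^*$.
\end{proof}

The third lemma gives a strict inequality when $V$ is an average of value functions. It will settle the boundary case $\rho=1$.

\begin{lemma}\label{lem:strict}
Let $\ell>0$, and let $V$ be a convex combination of value functions of policies with loss at most $\ell$. Then every $H$-step lookahead policy $\mu$ for $V$ has loss strictly less than $\rho\ell$.
\end{lemma}

\begin{proof}
By \eqref{eq:sandwich},
\begin{equation}\label{eq:range}
0\le T^hV-J^*\le\alpha^h\ell e\qquad(h\ge0).
\end{equation}
Call a state $j$ \emph{$h$-extremal} if
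\[
T^{h-1}V(j)=J^*(j)\quad\text{and}\quad T^hV(j)=J^*(j)+\alpha^h\ell .
\]

Suppose that $J^\mu(i)-J^*(i)\ge\rho\ell$, and choose $j$ with $P_\mu(i,j)>0$. Equations \eqref{eq:adv} and \eqref{eq:range} give $A_\mu\le\alpha^H\ell e$, so \eqref{eq:resolvent} forces $A_\mu(i)=A_\mu(j)=\alpha^H\ell$. Now \eqref{eq:adv} at $i$ gives $T^{H-1}V(j)=J^*(j)$, and \eqref{eq:adv} at $j$ gives $T^HV(j)=J^*(j)+\alpha^H\ell$. Thus $j$ is $H$-extremal.

Next let $j$ be any $h$-extremal state with $h\ge2$. Choose $\nu$ with $T_\nu T^{h-2}V=T^{h-1}V$, and $j'$ with $P_\nu(j,j')>0$. Both terms on the right of
\[
0=A_\nu(j)+\alpha P_\nu(T^{h-2}V-J^*)(j)
\]
are nonnegative, so $A_\nu(j)=0$ and $T^{h-2}V(j')=J^*(j')$. Since $T\le T_\nu$,
\[
\alpha^h\ell=(T^hV-J^*)(j)\le\alpha P_\nu(T^{h-1}V-J^*)(j).
\]
By \eqref{eq:range}, this forces $(T^{h-1}V-J^*)(j')=\alpha^{h-1}\ell$. Hence $j'$ is $(h-1)$-extremal.

By induction, some state $y$ is $1$-extremal. Let $J^\pi$ have weight $\lambda>0$ in $V$. Then $V(y)=J^*(y)$ implies $J^\pi(y)=J^*(y)$. Moreover, $V\le J^\pi+(1-\lambda)\ell e$. Therefore
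\[
TV(y)\le T_\pi V(y)\le J^*(y)+\alpha(1-\lambda)\ell,
\]
which contradicts $TV(y)=J^*(y)+\alpha\ell$.
\end{proof}

Our bounds are expressed through
\[
\Lambda:=\begin{cases}
\dfrac{2\alpha\delta}{(1-\alpha)^2}&\text{if }H=1,\\[2ex]
\dfrac{2\alpha^H\delta}{1-\alpha-\alpha^H}&\text{if }H\ge2,\ \rho<1,\\[2ex]
0&\text{if }H\ge2,\ \rho=1,\ \delta=0,\\
\infty&\text{otherwise.}
\end{cases}
\]

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:cost}--\ref{as:step}, Algorithm~\ref{alg:ls} satisfies, almost surely,
\begin{align*}
\limsup_{k\to\infty}\norm{J^{\mu_k}-J^*}_\infty&\le\min\Big\{\Lambda,\frac1{1-\alpha}\Big\},\\
\limsup_{k\to\infty}\norm{V_k-J^*}_\infty&\le\delta+\min\Big\{\Lambda,\frac1{1-\alpha}\Big\}.
\end{align*}
\end{theorem}

\begin{proof}
With $b_k=\cM J^{\mu_{k+1}}-J^{\mu_{k+1}}$ and $\xi_k=\cM w_k$, the update is
\begin{equation}\label{eq:rec}
V_{k+1}=(1-\gamma_k)V_k+\gamma_k(J^{\mu_{k+1}}+b_k+\xi_k).
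\end{equation}
We use only two properties of the error terms: $\limsup\norm{b_k}_\infty\le\delta$, and each entry of $\xi_k$ satisfies the hypotheses of Lemma~\ref{lem:avg}. All limits below hold almost surely.

Let $\ell:=\limsup\norm{J^{\mu_k}-J^*}_\infty\le1/(1-\alpha)$. Applying Lemma~\ref{lem:avg}(b) to the entries of $\pm(V_k-J^*)$ gives
\begin{equation}\label{eq:twosided}
\begin{aligned}
\limsup_k\,\max(V_k-J^*)&\le\ell+\delta,\\
\liminf_k\,\min(V_k-J^*)&\ge-\delta .
\end{aligned}
\end{equation}
It remains to prove $\ell\le\Lambda$ in the three cases where $\Lambda$ is finite.

\emph{Case 1: $H=1$.} We follow the residual argument of \cite{tsitsiklis}, keeping track of $b_k$. Write $\mu=\mu_{k+1}$ and $X_k=TV_k-V_k=T_\mu V_k-V_k$. Since $T_\mu$ is affine and fixes $J^\mu$,
\begin{align*}
X_{k+1}&\le T_\mu V_{k+1}-V_{k+1}\\
&=(1-\gamma_k)X_k+\gamma_k(\alpha P_\mu-I)(b_k+\xi_k).
\end{align*}
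The matrix $P_\mu$ is $\cF_k$-measurable, so Lemma~\ref{lem:avg}(b) gives $\limsup\max X_k\le(1+\alpha)\delta$. By \eqref{eq:resolvent} with $J=V_k$,
\[
J^\mu-J^*=(TV_k-J^*)+\sum_{t\ge1}\alpha^tP_\mu^tX_k .
\]
Together with \eqref{eq:sandwich} and \eqref{eq:twosided}, this yields
\[
\ell\le\alpha(\ell+\delta)+\frac{\alpha(1+\alpha)\delta}{1-\alpha}=\alpha\ell+\frac{2\alpha\delta}{1-\alpha},
\]
which is $\ell\le\Lambda$.

\emph{Case 2: $H\ge2$ and $\rho<1$.} Lemma~\ref{lem:look} and \eqref{eq:twosided} give $\ell\le\rho(\ell+2\delta)$. Hence $\ell\le2\rho\delta/(1-\rho)=\Lambda$.

\emph{Case 3: $H\ge2$, $\rho=1$, and $\delta=0$.} There are finitely many policies. Those used infinitely often have loss at most $\ell$, and one of them, $\mu$, has loss exactly $\ell$. Let $\mathcal C$ be the convex hull of their value functions. Define the vector $N_k$ by \eqref{eq:N}, and let $r_k$ be the sup-norm distance from $V_k-N_k$ to $\mathcal C$. By convexity, for all large $k$,
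\[
r_{k+1}\le(1-\gamma_k)r_k+\gamma_k\norm{b_k}_\infty .
\]
So $r_k\to0$, and also $N_k\to0$. Along the iterations with $\mu_{k+1}=\mu$, the iterates $V_k$ therefore have a limit point $V\in\mathcal C$. By continuity, $\mu$ is an $H$-step lookahead policy for $V$. If $\ell$ were positive, Lemma~\ref{lem:strict} would give $\ell<\rho\ell=\ell$. Thus $\ell=0$.
\end{proof}

\begin{remark}
For $H\ge2$, the bound \eqref{eq:old} equals
\[
\delta+\frac{\rho}{\alpha-\alpha^H}\Big(2\delta+\frac{1+\alpha}{1-\alpha}\Big).
\]
Put $M=\min\{\Lambda,1/(1-\alpha)\}$. Then $(1-\rho)M\le2\rho\delta$, so our bound $\delta+M$ is at most $\delta+\rho\big(2\delta+\frac1{1-\alpha}\big)$. This is strictly less than \eqref{eq:old}.

Theorem~2 of \cite{ws23} applies to Algorithm~\ref{alg:ls} with its parameters $\kappa=1$ and $\delta_{app}=\delta$. Under \eqref{eq:oldcond}, it bounds the error of the iterates by $\delta/(1-\alpha^{H-1}-2\rho/\alpha)$. In that range our bound is at most $\delta(1+\rho)/(1-\rho)\le\delta/(1-2\rho)$, which is strictly smaller when $\delta>0$.
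\end{remark}

The argument of Case~1 extends to all $H$ after a change in the simulation. Computing $T^HV_k$ produces policies $\nu_1,\ldots,\nu_H$ with $T_{\nu_1}\cdots T_{\nu_H}V_k=T^HV_k$, and Algorithm~\ref{alg:ls} simulates only $\nu_1$. One can instead simulate the periodic policy that applies $\nu_1,\ldots,\nu_H$ in turn and repeats. The use of periodic policies to reduce error propagation is due to Scherrer and Lesner \cite{sl}.

\begin{corollary}\label{cor:periodic}
Let $\mu_{k+1}$ in Algorithm~\ref{alg:ls} be this periodic policy, and let $\delta_H\ge\delta$ be the maximum of $\norm{\cM J^\mu-J^\mu}_\infty$ over all $H$-periodic policies. Under Assumptions~\ref{as:cost}--\ref{as:step}, for every $\alpha$ and $H$, almost surely
\[
\limsup_{k\to\infty}\norm{J^{\mu_k}-J^*}_\infty\le\frac{2\alpha^H\delta_H}{(1-\alpha^H)^2}.
\]
The same bound plus $\delta_H$ holds for $\limsup\norm{V_k-J^*}_\infty$.
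\end{corollary}

\begin{proof}
The map $T_{\nu_1}\cdots T_{\nu_H}$ is affine, with linear part $\alpha^HP_{\nu_1}\cdots P_{\nu_H}$ and fixed point $J^{\mu_{k+1}}$. It dominates $T^H$ and agrees with $T^H$ at $V_k$. Hence \eqref{eq:twosided} and Case~1 apply with this map in place of $T_\mu$, and with $T^H,\alpha^H,\delta_H$ in place of $T,\alpha,\delta$.
\end{proof}

\section{Lower Bounds for the Least Squares Algorithm}\label{sec:lower}

We return to Algorithm~\ref{alg:ls} as stated. In this section, the estimates $\hat J_k(i)$ are either independent rollout returns or exact values. We first show that least squares fitting can produce any prescribed bias.

\begin{lemma}\label{lem:bias}
Given an MDP on $\cS_0$ and $b\in\mathbb{R}^{\cS_0}$, one can add states and choose $\Phi$ and $\cD$ so that $\Phi_\cD=I$, the approximation error is $\norm{b}_\infty$, and $\cM J^\mu=J^\mu+b$ on $\cS_0$ for every $\mu$. The added states have one deterministic action each and cannot be reached from $\cS_0$. If $b=0$, the tabular case suffices.
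\end{lemma}

\begin{proof}
For each $i\in\cS_0$, add a state $i'$ that moves to $i$ at zero cost. Add an absorbing state $o$ with cost $1$. Then $J^\mu(i')=\alpha J^\mu(i)$ and $J^\mu(o)=1/(1-\alpha)$. Let $\cD$ consist of the added states, index the features by $\cS_0\cup\{o\}$, and put
\begin{gather*}
\phi(i')=\one_i,\qquad\phi(o)=\one_o,\\
\phi(i)=\alpha^{-1}\one_i+(1-\alpha)b(i)\one_o .
\end{gather*}
The fit of $J^\mu$ is exact on $\cD$ and equals $J^\mu(i)+b(i)$ at $i\in\cS_0$.
\end{proof}

The added states do not affect the lookahead on $\cS_0$. We may therefore restrict all vectors to $\cS_0$, where \eqref{eq:rec} holds with $b_k=b$.

\begin{theorem}\label{thm:lower}
Fix $\alpha\in(0,1)$, $H\ge1$, $\delta\ge0$, and
\[
0<L<\min\Big\{\Lambda,\frac{\alpha}{1-\alpha}\Big\}.
\]
Let $\mathcal E$ be the event that, for every $k\ge0$, the $H$-step lookahead policy for $V_k$ is unique and
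\[
\norm{J^{\mu_{k+1}}-J^*}_\infty\ge L,\qquad\norm{V_k-J^*}_\infty\ge L+\delta .
\]
There is an instance satisfying Assumptions~\ref{as:cost} and~\ref{as:rank}, with approximation error $\delta$ and tabular if $\delta=0$, that has the following property.
\begin{enumerate}
\item[(a)] If $H\ge2$, there are a constant $C$ and a nonempty open set $\mathcal O$ such that, for all stepsizes satisfying Assumption~\ref{as:step} and Lebesgue-almost every $V_0\in\mathcal O$,
\[
P(\mathcal E)\ge1-C\textstyle\sum_k\gamma_k^2 .
\]
For such $V_0$ and exact evaluation, $\mathcal E$ holds whenever $C\sum_k\gamma_k^2<1$.
\item[(b)] If $H=1$, the MDP is deterministic, and $\mathcal E$ holds for $\gamma_k=1/(k+2)$ and a suitable $V_0$.
\end{enumerate}
\end{theorem}

In part (a), the stepsizes $\gamma_k=1/(k+k_0)$ with $k_0$ large make $P(\mathcal E)$ arbitrarily close to one.

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

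The MDP contains a free cycle of length $H$, which can be routed through any one of $n$ states $z_1,\ldots,z_n$. Each policy chosen by the algorithm routes the cycle through one of them and pays to wait at all the others. The route keeps changing, so the averaged estimate is high at every $z_i$ and low on the rest of the cycle. Following the cycle for $H$ steps from $z_i$ would end at a high estimate, while waiting once ends at a low one. Lookahead therefore plans to wait once. The stationary policy built from the first step of that plan waits forever, which keeps the estimates high.

\emph{Constants.} Choose $L'$ with $L<L'<\min\{\Lambda,\alpha/(1-\alpha)\}$, and put
\[
c=(1-\alpha)L'<\alpha,\qquad R=L'+2\delta .
\]
In each case of the definition of $\Lambda$, the inequality $0<L'<\Lambda$ implies $(1-\alpha-\alpha^H)L'<2\alpha^H\delta$, that is, $c<\alpha^HR$. Hence
\[
\Delta:=\min\{c,\ \alpha^{H-1}R-c/\alpha\}>0 .
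\]
Let
\[
K=\frac1{1-\alpha}+\delta+2,\qquad\eta=\min\Big\{1,\frac{\Delta}{20},\frac{L'-L}{8}\Big\}.
\]
Fix $n\ge2$ with $L'/n\le\eta$. Fix $\eps\in(0,1)$ so small that
\[
3HK\eps\le\eta,\quad\eps\le(1-\alpha)^2\eta,\quad\ab:=(1-\eps)\alpha\ge c .
\]

\emph{The MDP.} The \emph{core states} are $z_1,\ldots,z_n$ and $x_1,\ldots,x_{H-1}$. There are also \emph{delay states} $y_{j,h}$ for $1\le j\le n$ and $1\le h\le H-1$. The state $y_{j,h}$ has a single action, which moves to $y_{j,h-1}$ at zero cost, where $y_{j,0}:=z_j$.

An action at a core state is specified by a cost, a target state, and a probability vector $q\in\mathbb{R}^n$. It moves to its target with probability $1-\eps$, and to $y_{j,H-1}$ with probability $\eps q_j$. Let $q^0$ be uniform on $\{1,\ldots,n\}$, and let $q^{-j}$ be uniform on $\{1,\ldots,n\}\setminus\{j\}$. The actions are as follows.
\begin{center}\footnotesize
\setlength{\tabcolsep}{3pt}
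\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lllll}
\hline
State&Action&Cost&Target&$q$\\\hline
$z_i$&advance&$0$&$x_1$&$q^0$\\
$z_i$&wait$_j$, $j\ne i$&$c$&$z_i$&$q^0+\frac1n(\one_i-\one_j)$\\
$x_h$, $h<H-1$&advance&$0$&$x_{h+1}$&$q^0$\\
$x_{H-1}$&advance$_j$, all $j$&$0$&$z_j$&$q^{-j}$\\
$x_1$&wait&$c/\ab$&$x_1$&$q^0$\\\hline
\end{tabular}
\end{center}
When $H=2$, the third row is absent and the last two rows both refer to $x_1$. All costs lie in $[0,1]$. Every state has a free action, so $J^*=0$. The last row makes waiting now and waiting one step later equally costly. The small differences between the vectors $q$ then determine the choice.

Apply Lemma~\ref{lem:bias} with $b(x_h)=-\delta$, $b(z_i)=\delta$, and $b=0$ on the delay states. Define a reference vector by
\[
V^\circ(x_h)=-\delta,\quad V^\circ(z_i)=L'+\delta,\quad V^\circ(y_{j,h})=0 .
\]
For $1\le a\le n$, let $\pi_a$ be the policy that uses advance$_a$ at $x_{H-1}$, uses wait$_a$ at each $z_i$ with $i\ne a$, and advances at all other core states.

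\begin{lemma}\label{lem:policy}
Suppose that $\norm{V}_\infty\le K$, that $|V-V^\circ|\le8\eta$ on the core states, and that $j\mapsto V(z_j)$ has a unique maximizer $a$. Then $\pi_a$ is the only $H$-step lookahead policy for $V$.
\end{lemma}

\begin{proof}
Let $Q_h(i,u)$ be the cost of action $u$ at state $i$ plus $\alpha$ times the expectation of $T^{h-1}V$ at the next state. Thus $T^hV(i)=\min_uQ_h(i,u)$, and the lookahead policies are those that minimize $Q_H$ at every state.

\emph{Step 1: comparisons with a fixed margin.} Let $Q_h^\circ$ be the same quantity for the vector $V^\circ$ in the MDP with $\eps=0$. Since $K\ge1/(1-\alpha)$, we have $\norm{T^hV}_\infty\le K$ for all $h$. Setting $\eps$ to zero changes each cost by at most $c/\ab-c/\alpha\le\eps$, and each expectation of $T^{h-1}V$ by at most $2K\eps$. By induction on $h$, at the core states,
\begin{equation}\label{eq:perturb}
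|Q_h-Q_h^\circ|\le8\eta+3hK\eps\le9\eta\qquad(1\le h\le H).
\end{equation}

The quantity $Q_h^\circ+\alpha^h\delta$ is the least discounted cost of an $h$-step deterministic path with the given first action, with terminal cost $0$ at the $x$-states and $R$ at the $z$-states. This gives the following values; the first row applies only when $H\ge3$.
\begin{center}\small
\begin{tabular}{llll}
\hline
State&$h$&Any advance&Any wait\\\hline
$x_1$&$H-2$&$0$&$\ge c/\alpha$\\
$z_i$&$H-1$&$0$&$\ge c$\\
$x_1$&$H-1$&$\alpha^{H-1}R$&$c/\alpha$\\
$x_1$&$H$&$0$&$\ge c/\alpha$\\\hline
\end{tabular}
\end{center}
Indeed, in the first, second, and fourth rows, advancing throughout ends at an $x$-state. In the third row, advancing first forces the path to end at a $z$-state, while waiting once and then advancing ends at $x_{H-1}$.

In every row, the two kinds of action differ by at least $\Delta>18\eta$. By \eqref{eq:perturb}, all four comparisons have the same strict outcome for $Q_h$.

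\emph{Step 2: the remaining comparisons.} Define $\kappa_0=0$ and
\[
\kappa_h=\ab\kappa_{h-1}+\frac{\alpha\eps}{n}\sum_{j=1}^nT^{h-1}V(y_{j,H-1}),
\]
and put $U_h=T^hV-\kappa_he$. An action $u$ at $i$ with cost $g$, target $i^+$, and $q=q^0$ satisfies
\begin{equation}\label{eq:Q}
Q_h(i,u)-\kappa_h=g+\ab U_{h-1}(i^+).
\end{equation}
We have $T^{H-1}V(y_{j,H-1})=\alpha^{H-1}V(z_j)$. So for $h=H$ and general $q$, the right side of \eqref{eq:Q} acquires the additional term $\eps\alpha^H\sum_j(q_j-1/n)V(z_j)$.

Write $v=V(x_{H-1})$. The first three comparisons of Step~1, together with \eqref{eq:Q}, give in turn
\begin{gather*}
U_{H-2}(x_1)=\ab^{H-2}v,\qquad U_{H-1}(z_i)=\ab^{H-1}v,\\
U_{H-1}(x_1)=c/\ab+\ab^{H-1}v .
\end{gather*}
(For $H=2$, the first equality is the definition of $v$.) Let $\bar V=\frac1n\sum_jV(z_j)$ and $F=\kappa_H+\ab^Hv$. It follows that
\begin{align*}
Q_H(z_i,\text{advance})&=F+c,\\
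Q_H(z_i,\text{wait}_j)&=F+c+\tfrac{\eps\alpha^H}{n}\big(V(z_i)-V(z_j)\big),\\
Q_H(x_{H-1},\text{advance}_j)&=F+\tfrac{\eps\alpha^H}{n-1}\big(\bar V-V(z_j)\big).
\end{align*}
The unique minimizer is therefore advance at $z_a$, and wait$_a$ at every other $z_i$. Among the advancing actions at $x_{H-1}$, the unique minimizer is advance$_a$. The fourth comparison of Step~1 excludes waiting at $x_1$. No other state offers a choice.
\end{proof}

\emph{The value of $\pi_a$.} For $\eps=0$, the value of $\pi_a$ is $L'$ at each $z_i$ with $i\ne a$, and zero at the other core states. The costs paid by $\pi_a$ do not depend on $\eps$, and its values lie in $[0,1/(1-\alpha)]$. Subtracting the two Bellman equations shows that the largest change $D$ of a core value satisfies $D\le\alpha D+\alpha\eps/(1-\alpha)$. Hence $D\le\eta$, and on the core states
\begin{equation}\label{eq:target}
\big|J^{\pi_a}+b-(V^\circ-L'\one_{z_a})\big|\le\eta .
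\end{equation}

\emph{Noise and ties.} Let $\mathcal O$ be the set of $V_0$ with $|V_0-V^\circ|<\eta$ on $\cS_0$. Define $N_k$ by \eqref{eq:N}, with $\xi_k=\cM w_k$ restricted to $\cS_0$. As is usual in such arguments (see, e.g., \cite{chen}), we work on an event where the accumulated noise stays small. By Lemma~\ref{lem:avg}(a) and a union bound,
\begin{equation}\label{eq:good}
\sup\nolimits_k\norm{N_k}_\infty\le\eta
\end{equation}
has probability at least $1-C\sum_k\gamma_k^2$, where $C$ depends only on the instance. With exact evaluation, \eqref{eq:good} always holds. Increase $C$ so that $C\ge\max\{1,(L'/\eta)^2\}$. We may assume $C\sum_k\gamma_k^2<1$, and then $\gamma_k<1$ and $L'\gamma_k\le\eta$ for all $k$.

To exclude ties, draw the rollouts in advance for every iteration and every policy. For a fixed outcome and a fixed sequence of $k$ policies, $V_k(z_i)-V_k(z_j)$ equals
\[
\big(V_0(z_i)-V_0(z_j)\big)\prod_{t<k}(1-\gamma_t)
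\]
plus a number that does not depend on $V_0$. The initial vectors for which some finite policy sequence produces a tie thus lie in countably many hyperplanes. By Fubini's theorem, for almost every $V_0$, the numbers $V_k(z_1),\ldots,V_k(z_n)$ are almost surely distinct for every $k$. Fix such a $V_0\in\mathcal O$, and an outcome without ties that satisfies \eqref{eq:good}.

\emph{The iterates.} Let $a_k$ be the maximizer of $j\mapsto V_k(z_j)$. Define $f_k\in\mathbb{R}^n$ by
\[
f_0=0,\qquad f_{k+1}=(1-\gamma_k)f_k+\gamma_k\one_{a_k}.
\]
Its entries are nonnegative and sum to at most one. We prove by induction on $k$ that
\begin{equation}\label{eq:induct}
\mu_{t+1}=\pi_{a_t}\ \text{ for all }t<k,\qquad L'\max f_k\le6\eta .
\end{equation}
This holds for $k=0$. Suppose it holds for $k$. By \eqref{eq:rec}, $V_k-N_k$ is a convex combination of $V_0$ and the vectors $J^{\pi_a}+b$, in which $J^{\pi_a}+b$ has weight $f_k(a)$. Hence $\norm{V_k}_\infty\le K$, and \eqref{eq:target} and \eqref{eq:good} give
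\begin{equation}\label{eq:track}
\begin{gathered}
|V_k(x_h)-V^\circ(x_h)|\le2\eta,\\
|V_k(z_i)-V^\circ(z_i)+L'f_k(i)|\le2\eta .
\end{gathered}
\end{equation}
So $|V_k-V^\circ|\le8\eta$ on the core states. By Lemma~\ref{lem:policy}, the lookahead policy is unique and $\mu_{k+1}=\pi_{a_k}$.

Some $i$ has $f_k(i)\le1/n$. Since $V_k(z_{a_k})\ge V_k(z_i)$, \eqref{eq:track} implies
\[
L'f_k(a_k)\le L'/n+4\eta\le5\eta .
\]
Thus $L'f_{k+1}(a_k)\le5\eta+L'\gamma_k\le6\eta$. The other entries of $f_k$ do not increase, which proves \eqref{eq:induct} for $k+1$.

Finally, for all $k$ and $i\ne a_k$,
\begin{gather*}
J^{\mu_{k+1}}(z_i)\ge L'-\eta\ge L,\\
V_k(z_i)\ge L'+\delta-8\eta\ge L+\delta .
\end{gather*}
Since $J^*(z_i)=0$, the event $\mathcal E$ occurs. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

The constant $2\alpha/(1-\alpha)^2$ is the classical one for approximate policy iteration with unit stepsizes, where it is known to be tight \cite[Example~6.4]{ndp}. Our example shows that it remains tight under averaging, even when the bias is the same for all policies.

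Put $B=(1-\alpha)L<1$. Since $L<\Lambda$, we have $(1-\alpha)B/\alpha<2\delta$. Choose $n\ge2$ so that $(1-\alpha)B/\alpha+B/n\le2\delta$. The states are $s,r,z_1,\ldots,z_n$, with the following deterministic actions.
\begin{itemize}
\item At $s$: stay at cost $0$, or move to any $z_j$ at cost $B$.
\item At $z_i$: stay at cost $B$, or move to $r$ at cost $\alpha B$.
\item At $r$: stay at cost $\alpha B$.
\end{itemize}
Then $J^*(s)=0$, and rollouts are exact. Apply Lemma~\ref{lem:bias} with
\[
b(s)=b(r)=\delta,\qquad b(z_i)=\delta-\frac{(1-\alpha)B}{\alpha}-\frac Bn,
\]
so that $\norm{b}_\infty=\delta$.

Let $\pi_a$ move from $s$ to $z_a$, stay at $z_a$, and move from every other $z_i$ to $r$. Its value is $L$ at $s$ and $z_a$, and $\alpha L$ elsewhere. With $\tau:=\alpha L+\delta-(1-\alpha)B/\alpha$, we get
\begin{equation}\label{eq:target1}
(J^{\pi_a}+b)(z_i)=\tau-B/n+B\one_a(i).
\end{equation}
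Define $p_k(i)=n(k+1)(V_k(z_i)-\tau)/B$. We claim that for all $k$,
\begin{equation}\label{eq:inv}
\begin{gathered}
V_k(s)=L+\delta,\qquad V_k(r)=\alpha L+\delta,\\
\{p_k(1),\ldots,p_k(n)\}=\{-\tfrac12,\tfrac12,\ldots,n-\tfrac32\}.
\end{gathered}
\end{equation}
Choose $V_0$ to satisfy \eqref{eq:inv}, and suppose it holds for $k$. Let $a$ be the index with $p_k(a)=-\frac12$.

At $z_i$, the value of staying minus the value of leaving is
\[
B+\alpha V_k(z_i)-\alpha B-\alpha V_k(r)=\alpha(V_k(z_i)-\tau).
\]
This is negative for $i=a$ and positive otherwise. At $s$, the unique best move is to $z_a$. It is strictly better than staying, because
\[
B+\alpha V_k(z_a)<B+\alpha\tau=\alpha(L+\delta)=\alpha V_k(s).
\]
So $\pi_a$ is the unique greedy policy. The update leaves the entries at $s$ and $r$ unchanged. With $\gamma_k=1/(k+2)$, equation \eqref{eq:target1} gives
\[
p_{k+1}(i)=p_k(i)-1+n\one_a(i),
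\]
which permutes the set in \eqref{eq:inv}. This proves the claim. At every iteration, $J^{\mu_{k+1}}(s)=L$ and $V_k(s)=L+\delta$, so $\mathcal E$ holds. \hfill$\square$

\subsection{Consequences}

\begin{corollary}\label{cor:threshold}
Fix $\alpha$ and $H$. In the tabular case, Algorithm~\ref{alg:ls} converges almost surely to $J^*$ for every $V_0$ and every instance satisfying Assumptions~\ref{as:cost}--\ref{as:step} if and only if
\[
H=1\quad\text{or}\quad\alpha+\alpha^H\le1 .
\]
\end{corollary}

\begin{proof}
For $\delta=0$, we have $\Lambda=0$ under this condition and $\Lambda=\infty$ otherwise. Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

For example, two-step lookahead converges on all MDPs exactly when $\alpha\le(\sqrt5-1)/2$.

\begin{remark}
If $\Lambda\le\alpha/(1-\alpha)$, then over all instances with approximation error at most $\delta$, the worst-case asymptotic loss is exactly $\Lambda$. When also $\Lambda>0$, the worst-case asymptotic error of the iterates is exactly $\delta+\Lambda$. If $H\ge2$ and $\rho\ge1$, no bound depending only on $\alpha$, $H$, and $\delta$ can tend to zero as $\delta\downarrow0$. An additive term that does not vanish with $\delta$, as in \eqref{eq:old}, is therefore necessary in this range and in no other.
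\end{remark}

\begin{remark}
For unit stepsizes and evaluation errors at most $\delta$, the asymptotic loss bound of \cite{efroni19} is $2\alpha^H\delta/((1-\alpha)(1-\alpha^H))$. This is less than $\Lambda$ when $H\ge2$ and $\delta>0$. Theorem~\ref{thm:lower} thus shows that their bound does not extend to averaged updates for any $H\ge2$.
\end{remark}

\section{Gradient Descent Algorithm}

The second algorithm of \cite{ws22} avoids matrix inversion. It replaces Step~\ref{step:fit} of Algorithm~\ref{alg:ls} by $m_k$ gradient steps,
\[
\theta^{(0)}=0,\qquad\theta^{(t+1)}=\theta^{(t)}-\beta\nabla c_k(\theta^{(t)}),
\]
and sets $\theta_{k+1}=\theta^{(m_k)}$. Let $G=\Phi_\cD^\top\Phi_\cD$.

\begin{assumption}\label{as:gd}
The sequence $m_k$ is deterministic, $m_k\to\infty$, and $\norm{I-\beta G}_2<1$. \hfill$\diamond$
\end{assumption}

The bound given for this algorithm in \cite{ws22} is again \eqref{eq:old}, under the further assumption of uniformly bounded noise. We do not need that assumption.

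\begin{theorem}\label{thm:gd}
Under Assumptions~\ref{as:cost}--\ref{as:gd}, the gradient descent algorithm satisfies the bounds of Theorem~\ref{thm:upper}. With $\beta=1$, it also satisfies the lower bounds of Theorem~\ref{thm:lower}.
\end{theorem}

\begin{proof}
Let $\hat\theta$ minimize $c_k$. Since $\nabla c_k(\theta)=G(\theta-\hat\theta)$, we have $\theta^{(t)}=(I-(I-\beta G)^t)\hat\theta$. Thus $\Phi\theta_{k+1}=\cM_k(J^{\mu_{k+1}}+w_k)$, where
\[
\cM_kJ:=\Phi\big(I-(I-\beta G)^{m_k}\big)G^{-1}\Phi_\cD^\top J_\cD .
\]
The matrices $\cM_k$ are deterministic and converge to $\cM$. Hence \eqref{eq:rec} holds with $b_k=\cM_kJ^{\mu_{k+1}}-J^{\mu_{k+1}}$ and $\xi_k=\cM_kw_k$. These terms have the two properties used in the proof of Theorem~\ref{thm:upper}, which gives the upper bounds.

The instances of Theorem~\ref{thm:lower} have $G=I$. For $\beta=1$ and $m_k\ge1$ we get $\cM_k=\cM$, so the two algorithms coincide on them.
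\end{proof}

\section{Conclusion}

We have found the best possible constants in the asymptotic error bounds for policy iteration with lookahead, unbiased evaluation, and linear function approximation. The worst-case error is not monotone in the amount of lookahead. The tabular algorithm converges with one step of lookahead, and again once $\alpha^H\le1-\alpha$, but it can fail at every depth in between. The following questions remain open.
\begin{itemize}
\item When $\Lambda>\alpha/(1-\alpha)$, our theorems place the worst-case loss between $\alpha/(1-\alpha)$ and $\min\{\Lambda,1/(1-\alpha)\}$. We have not closed this gap, which is at most one.
\item The examples for $H\ge2$ tolerate simulation noise and changes in the stepsizes and the initial vector, but they use an exact relation between two costs. It would be useful to know whether failure can occur on an open set of MDPs.
\item The asymptotic results say nothing about the speed of convergence, which is of particular interest at the threshold $\alpha+\alpha^H=1$.
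\end{itemize}

\end{document}
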